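# Lower bounds for quantum chi-squared tomography by integration by parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the rank-dependent copy lower bounds for quantum chi-squared tomography. In dimension $d$ and rank at most $r$, Bures chi-squared error $\varepsilon$ costs $\Omega(\sqrt r\,d^{3/2}/\varepsilon)$ copies measured collectively and $\Omega(r^{3/2}d^{3/2}/\varepsilon)$ copies measured adaptively one at a time. Right-inverse chi-squared error $\varepsilon$ costs $\Omega(d^2/\varepsilon^2)$ and $\Omega(rd^2/\varepsilon^2)$ copies, respectively. We show that the small eigenvalues of an accurate estimate single out a subspace of dimension at least $d/4$ that is almost orthogonal to the true support. One integration by parts against Haar measure then bounds the probability of finding such a subspace in terms of Fisher information. The argument covers all four bounds and every $d\ge2$, with explicit constants. It needs no volume estimate, Sobolev inequality, coordinate chart, or truncated prior.

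## 1 Introduction

A chi-squared loss divides by the eigenvalues of the estimate. Each small eigenvalue therefore commits the learner to a direction in which the state has almost no weight. If the state has low rank, an accurate estimate must make many such commitments. We derive copy lower bounds from the difficulty of getting them right.

The Bures rates in the abstract were attained, up to logarithms, by Flammia and O'Donnell [2]. Pelecanos, Spilecki, Tang, and Wright [3] removed the logarithms in the collective model. The four lower bounds form the main theorem of [1, Theorem 1.2], which we reprove in full. We do not revisit the upper bounds of [1]. Senge [4, Section 10.30.65] also reports the collective Bures rate for every rank and the one-copy Bures rate for pure states. We have seen that announcement but not its proof, and [1] is the only proof of all four bounds that we know.

The proof in [1] bounds the volume of the set of supports on which a fixed estimate succeeds. It uses the Haar density in a graph chart, the volume of a matrix ball, principal-angle estimates, and a symmetrization based on joint convexity and the Brunn–Minkowski inequality. A Sobolev inequality and a truncated Gaussian prior then turn volume into a bound on success probability. The qubit case requires a separate argument.

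We replace these steps by two elementary statements about a single number, the overlap of the true support with a spectral subspace of the estimate. Lemma 2.1 shows that success makes this overlap small. Proposition 3.2 shows that a small overlap is improbable unless the Fisher information is large. The loss enters only the first statement. The measurement model enters only the Fisher information budget, which we also prove.

Several ingredients come from earlier work.

- Flat states on an unknown subspace are the hard instances in [1], in Scharnhorst, Spilecki, and Wright [5], and in Nayak and Zhou [6].
- The limited tail mass of an accurate estimate is the starting point of [1]. For pure states and one natural estimator, the resulting overlap scale $\varepsilon/\sqrt d$ already appears in [2, Remark 3.17].
- The information budgets are forms of the Braunstein–Caves [8] and Gill–Massar [9] inequalities; see also [10]. They are combined with the adaptive chain rule for Fisher information in [1, 6, 7].
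- Integrating a score by parts is the mechanism behind the van Trees inequality [11]. Wahl [12] proved a version with the Haar prior for expected squared losses in subspace estimation.
- Our logarithmic test function is modeled on the vector-field proof of Hardy's inequality; see, for example, [13].

Our contribution is the reduction to one overlap and the direct probability bound for that overlap.

### 1.1 Model, losses, and the theorem

Write $\mathcal D_{d,r}$ for the density matrices on $\mathbb C^d$ of rank at most $r$. All projectors are orthogonal. Let $\rho,\sigma$ be density matrices, put $\Delta=\rho-\sigma$, and take matrix entries in an orthonormal basis with $\sigma u_j=\lambda_ju_j$. The Bures and right-inverse losses are

$$
\chi^2_{\mathrm B}(\rho\,\|\,\sigma)=\sum_{j,l}\frac{2|\Delta_{jl}|^2}{\lambda_j+\lambda_l},
\qquad
\chi^2_{\mathrm R}(\rho\,\|\,\sigma)=\sum_j\frac{\|\Delta u_j\|^2}{\lambda_j}.
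\tag{1}
$$

For invertible $\sigma$, the second expression is $\operatorname{Tr}(\Delta^2\sigma^{-1})$. In general we set $0/0=0$ and $x/0=\infty$ for $x>0$. Thus, as in [1], the losses are computed on $\operatorname{supp}\sigma$ when it contains $\operatorname{supp}\rho$, and are infinite otherwise.

**Definition 1.1 (Learners).** A learner measures $n$ copies of $\rho$ and outputs a density matrix $\widehat\sigma$ of any rank. A *collective* learner may apply any POVM to $\rho^{\otimes n}$. An *adaptive one-copy* learner measures the copies in turn, choosing each POVM as a measurable function of a random seed and the earlier outcomes. Early stopping is modeled by trivial measurements. The learner is *$\varepsilon$-accurate* for a loss $\chi^2$ on a family of states if

$$
\mathbb P_\rho\{\chi^2(\rho\,\|\,\widehat\sigma)\le\varepsilon\}\ge 2/3
$$

for every $\rho$ in the family. The least $n$ for which this is possible on $\mathcal D_{d,r}$ is denoted $N_{\mathrm{coll}}(\mathcal D_{d,r},\chi^2,\varepsilon)$ or $N_{\mathrm{one}}(\mathcal D_{d,r},\chi^2,\varepsilon)$, according to the model.

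**Theorem 1.2 (Lower bounds of [1], with explicit constants).** *Let $c=1/30000$. For all integers $d\ge2$ and $1\le r\le d$, and all $0<\varepsilon\le1/200$,*

$$
N_{\mathrm{coll}}(\mathcal D_{d,r},\chi^2_{\mathrm B},\varepsilon)\ge c\,\frac{\sqrt r\,d^{3/2}}{\varepsilon},
\qquad
N_{\mathrm{one}}(\mathcal D_{d,r},\chi^2_{\mathrm B},\varepsilon)\ge c\,\frac{r^{3/2}d^{3/2}}{\varepsilon},
$$

$$
N_{\mathrm{coll}}(\mathcal D_{d,r},\chi^2_{\mathrm R},\varepsilon)\ge c\,\frac{d^2}{\varepsilon^2},
\qquad
N_{\mathrm{one}}(\mathcal D_{d,r},\chi^2_{\mathrm R},\varepsilon)\ge c\,\frac{rd^2}{\varepsilon^2}.
$$

*If $r\le d/2$, the bounds remain valid when accuracy is required only on the states $P/r$ with $P$ a projector of rank $r$.*

### 1.2 Two elementary comparisons

Since $|\Delta_{jl}|=|\Delta_{lj}|$ and $2/(\lambda_j+\lambda_l)\le\frac12(1/\lambda_j+1/\lambda_l)$, Equation (1) gives

$$
\chi^2_{\mathrm B}\le\chi^2_{\mathrm R}. \tag{2}
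$$

If $\chi^2_{\mathrm B}(\rho\,\|\,\sigma)\le\varepsilon$, then Cauchy–Schwarz gives, for every projector $K$,

$$
|\operatorname{Tr}(K\rho)-\operatorname{Tr}(K\sigma)|^2
\le\varepsilon\sum_{j,l}\frac{\lambda_j+\lambda_l}{2}\,|K_{jl}|^2
=\varepsilon\operatorname{Tr}(K\sigma). \tag{3}
$$

## 2 Small eigenvalues of an accurate estimate

The following deterministic lemma is all that we need to know about the two losses.

**Lemma 2.1 (An almost orthogonal subspace).** *Let $P$ be a projector of rank $r\le d/2$, and let $0<\varepsilon\le1/4$. For a density matrix $\sigma$, let $\Pi_\sigma$ be its spectral projector for the interval $[0,4\varepsilon/d]$. If $\chi^2(P/r\,\|\,\sigma)\le\varepsilon$, then*

$$
\operatorname{rank}\Pi_\sigma\ge\frac d4,
\qquad
\operatorname{Tr}(\Pi_\sigma P)\le\eta:=
\begin{cases}
5\varepsilon r^{3/2}/\sqrt d&\text{if }\chi^2=\chi^2_{\mathrm B},\\[2pt]
16\varepsilon^2r^2/d&\text{if }\chi^2=\chi^2_{\mathrm R}.
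\end{cases}
\tag{4}
$$

*Proof.* Write $\rho=P/r$, $\Pi=\Pi_\sigma$, and $\tau=4\varepsilon/d$. By (2), we may use (3) for either loss.

*Rank.* Take $K=I-P$ in (3). Since $\operatorname{Tr}(K\rho)=0$, we get $\operatorname{Tr}(K\sigma)\le\varepsilon$. Also $\sigma\succeq\tau(I-\Pi)$, so

$$
\varepsilon\ge\tau\operatorname{Tr}[K(I-\Pi)]\ge\tau\,(d-r-\operatorname{rank}\Pi).
$$

Hence $\operatorname{rank}\Pi\ge d-r-d/4\ge d/4$.

*Bures overlap.* Now let $K$ project onto the range of $\Pi P$. This range has dimension at most $r$ and lies in the range of $\Pi$. Therefore $\operatorname{Tr}(K\sigma)\le r\tau$ and $KP=K\Pi P=\Pi P$. By (3) and $r/d\le1/2$,

$$
\frac{\operatorname{Tr}(\Pi P)}{r}=\operatorname{Tr}(K\rho)
\le r\tau+\sqrt{\varepsilon r\tau}
=\varepsilon\left(\frac{4r}{d}+2\sqrt{\frac rd}\right)
\le5\varepsilon\sqrt{\frac rd}.
$$

*Right-inverse overlap.* We have $P\Delta u_j=(1/r-\lambda_j)Pu_j$. If $\lambda_j\le\tau$, then $\lambda_j\le1/d\le1/(2r)$, and so $\|Pu_j\|\le2r\|\Delta u_j\|$. Summing over these indices gives

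$$
\operatorname{Tr}(\Pi P)=\sum_{\lambda_j\le\tau}\|Pu_j\|^2
\le4r^2\sum_{\lambda_j\le\tau}\|\Delta u_j\|^2
\le4r^2\tau\,\chi^2_{\mathrm R}(\rho\,\|\,\sigma)
\le\frac{16\varepsilon^2r^2}{d}.\qquad\square
$$

The projector $\Pi_{\widehat\sigma}$ is a Borel function of the learner's output. It remains to bound the number of copies needed to produce any projector satisfying (4).

## 3 Small overlaps and the measurement lower bounds

Throughout this section, $\rho=P/r$, where $P$ is drawn from the unitarily invariant probability measure $\mu$ on rank-$r$ projectors.

### 3.1 Derivatives along unitary rotations

Fix a basis $H_1,\dots,H_{d^2}$ of the Hermitian matrices with $\operatorname{Tr}(H_aH_b)=\delta_{ab}$. Its completeness relation is

$$
\sum_aH_aXH_a=(\operatorname{Tr}X)\,I,\qquad\text{so in particular}\quad\sum_aH_a^2=dI. \tag{5}
$$

For a smooth function $f$ of $P$, define

$$
D_af(P)=\frac{d}{d\theta}\Big|_{\theta=0}f(e^{i\theta H_a}Pe^{-i\theta H_a}),
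\qquad
\nabla f=(D_af)_a,
\qquad
\mathcal Lf=\sum_aD_a^2f.
$$

Invariance of $\mu$ gives $\int D_af\,d\mu=0$. Applying this to the products $f\,D_ag$ yields

$$
\int f\,\mathcal Lg\,d\mu=-\int\nabla f\cdot\nabla g\,d\mu. \tag{6}
$$

**Lemma 3.1 (Derivatives of an overlap).** *Let $A\succeq0$ and $f(P)=\operatorname{Tr}(AP)$. Then*

$$
|\nabla f|^2\le2\|A\|_{\mathrm{op}}\,f,
\qquad
\mathcal Lf=2r\operatorname{Tr}A-2d\,f.
$$

*Proof.* We have $D_af=\operatorname{Tr}(A\,i[H_a,P])=\operatorname{Tr}(H_a\,i[P,A])$. Parseval's identity gives

$$
|\nabla f|^2=\|[P,A]\|_{\mathrm F}^2
=2\operatorname{Tr}(A^2P)-2\|PAP\|_{\mathrm F}^2
\le2\|A\|_{\mathrm{op}}\,f.
$$

Next, $D_a^2f=\operatorname{Tr}[A(2H_aPH_a-H_a^2P-PH_a^2)]$. Sum over $a$ using (5). $\square$

### 3.2 Overlap probability and Fisher information

By the Radon–Nikodym theorem, a POVM $M$ on $\mathbb C^N$ can be written as

$$
M(dy)=E_y\,\nu(dy),\qquad E_y\succeq0,\qquad\operatorname{Tr}E_y=N,\qquad\int E_y\,d\nu=I, \tag{7}
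$$

where $\nu=\operatorname{Tr}M/N$ is a probability measure. In either model, the learner's full classical record $Y$ is the outcome of a POVM on $n$ copies. Its likelihood with respect to $\nu$ is therefore $\ell_y(P)=\operatorname{Tr}(E_y\rho^{\otimes n})$.

This is a polynomial in $P$ with coefficients bounded uniformly in $y$, so derivatives and integrals can be exchanged freely. Since $\ell_y\ge0$, its gradient vanishes at its zeros. We may thus define the score $S$ and the average Fisher information $F$ by

$$
\nabla\ell_y=\ell_y\,S,\qquad F=\mathbb E|S|^2,
$$

with $S=0$ where $\ell_y=0$. Here $\mathbb E$ and $\mathbb P$ refer to the joint law $\ell_y(P)\,\mu(dP)\,\nu(dy)$ of $(P,Y)$.

**Proposition 3.2 (Probability of a small overlap).** *Let $\Pi$ be a projector depending measurably on $Y$. For all $m,\eta>0$,*

$$
\mathbb P\{\operatorname{rank}\Pi\ge m,\ \operatorname{Tr}(\Pi P)\le\eta\}
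\le\frac{4d\eta+\sqrt{2\eta F}}{rm}.
$$

*Proof.* Call the event $\mathcal A$. Fix $y$, and hence $\Pi$, and put

$$
q=\operatorname{rank}\Pi,\qquad t(P)=\operatorname{Tr}(\Pi P),\qquad\phi=\log(t+\eta).
$$

Lemma 3.1 gives $|\nabla t|^2\le2t$ and $\mathcal Lt=2rq-2d\,t$. By the chain rule,

$$
|\nabla\phi|^2\le\frac{2t}{(t+\eta)^2}\le\frac1{2\eta} \tag{8}
$$

and

$$
\mathcal L\phi
\ge\frac{2rq-2d\,t}{t+\eta}-\frac{2t}{(t+\eta)^2}
\ge\frac{2rq\,\eta}{(t+\eta)^2}-2d
\ge\frac{rm}{2\eta}\,\mathbf 1_{\mathcal A}-2d. \tag{9}
$$

The middle step uses $t/(t+\eta)\le1$ and $t\le rq\,t$. The latter holds because either $q\ge1$ or $t=0$.

Now average (9), apply (6) for each $y$, and use Cauchy–Schwarz with (8):

$$
\frac{rm}{2\eta}\,\mathbb P(\mathcal A)-2d
\le\iint\ell_y\,\mathcal L\phi\,d\mu\,d\nu
=-\iint\nabla\ell_y\cdot\nabla\phi\,d\mu\,d\nu
=-\mathbb E[S\cdot\nabla\phi]
\le\sqrt{\frac F{2\eta}}.
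$$

Rearranging proves the claim. $\square$

### 3.3 Information budgets of the two models

The next bounds are known up to normalization and constants [1, 6]. In the present notation their proofs are short.

**Lemma 3.3 (Fisher information of $n$ copies).** *Every collective learner has $F\le4nd$. Every adaptive one-copy learner has $F\le2nd/r$.*

*Proof.* We bound $\mathbb E_P|S|^2$ for each fixed $P$.

*Collective learners.* Fix $a$ and put $R=\rho^{\otimes n}$. Let $G$ be the sum, over the $n$ copies, of the centered observable $H_a-\operatorname{Tr}(\rho H_a)I$ acting on that copy. Then $D_aR=i[G,R]$. Cauchy–Schwarz for the matrices $E_y^{1/2}R^{1/2}$ and $E_y^{1/2}GR^{1/2}$ gives

$$
(D_a\ell_y)^2\le4|\operatorname{Tr}(E_yGR)|^2\le4\,\ell_y\operatorname{Tr}(E_yGRG).
$$

Divide by $\ell_y$ where it is positive, and integrate. Cross terms between different copies vanish by centering, so

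$$
\mathbb E_PS_a^2\le4\operatorname{Tr}(RG^2)\le4n\operatorname{Tr}(\rho H_a^2).
$$

By (5), these bounds sum over $a$ to $4nd$.

*Adaptive one-copy learners.* Let $h$ consist of the seed and the outcomes before step $k$. Write the POVM chosen at that step in the form (7), as $E^{(k)}\nu_h(dy_k)$ with $\operatorname{Tr}E^{(k)}=d$.¹ Then $E_y=E^{(1)}\otimes\cdots\otimes E^{(n)}$. Setting $p_k=\operatorname{Tr}(E^{(k)}P)/r$, we have $\ell_y=\prod_kp_k$ and, almost surely,

$$
S=\sum_{k=1}^nS^{(k)},\qquad S^{(k)}=\frac{\nabla p_k}{p_k}.
$$

Lemma 3.1 with $A=E^{(k)}/r$ gives $|\nabla p_k|^2\le(2d/r)\,p_k$. Given $h$, the next outcome has law $p_k\,d\nu_h$, and therefore

$$
\mathbb E_P[S^{(k)}\mid h]=\nabla\!\int p_k\,d\nu_h=0,
\qquad
\mathbb E_P\big[|S^{(k)}|^2\mid h\big]
=\int_{p_k>0}\frac{|\nabla p_k|^2}{p_k}\,d\nu_h\le\frac{2d}r.
$$

The $S^{(k)}$ are thus martingale differences, and their second moments add to at most $2nd/r$. $\square$

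¹ The output and the measurement rules depend on only countably many events, so the outcome spaces may be taken countably generated. The densities $E^{(k)}$ are then almost-everywhere limits of ratios along a fixed refining sequence of finite partitions, and so can be chosen jointly measurable in $(h,y_k)$.

### 3.4 Proof of the four lower bounds

Let $r\le d/2$ and $\varepsilon\le1/200$, and consider a learner that is $\varepsilon$-accurate on the states $P/r$. By Lemma 2.1, the projector $\Pi_{\widehat\sigma}$ satisfies (4) with probability at least $2/3$. Proposition 3.2 with $m=d/4$ gives

$$
\frac23\le\frac{16\eta}{r}+\frac{4\sqrt{2\eta F}}{rd}.
$$

The first term equals $80\varepsilon\sqrt{r/d}$ for the Bures loss and $256\varepsilon^2r/d$ for the right-inverse loss. Both are less than $1/3$. Hence

$$
F\ge\frac{r^2d^2}{288\,\eta}.
$$

Substituting $\eta$ from (4) and the budgets from Lemma 3.3, we find that $n$ is at least the corresponding entry below:

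$$
\begin{array}{c|cc}
&\text{collective}&\text{adaptive one-copy}\\ \hline
\chi^2_{\mathrm B}&\sqrt r\,d^{3/2}/(5760\,\varepsilon)&r^{3/2}d^{3/2}/(2880\,\varepsilon)\\
\chi^2_{\mathrm R}&d^2/(18432\,\varepsilon^2)&rd^2/(9216\,\varepsilon^2)
\end{array}
\tag{10}
$$

This proves the bounds on the flat family, and hence on $\mathcal D_{d,r}$, for $r\le d/2$.

If $r>d/2$, then $\mathcal D_{d,r}$ contains the flat states of rank $r'=\lfloor d/2\rfloor$, and $r'\ge d/3\ge r/3$. Apply (10) with $r'$ in place of $r$. In terms of $r$, the numerical denominators become at most $5760\sqrt3$, $2880\cdot3^{3/2}$, $18432$, and $3\cdot9216$. Each is below $30000$, which proves Theorem 1.2. $\square$
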